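\documentclass{article}
\usepackage{times,latexsym,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\class}{\mathcal{H}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Lhat}{\widehat{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How Often to Refit: Minimax Tracking of a Whole\\ Model Class with Growing Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The usual response to a non-stationary time series is to refit a model, from
  time to time, on a window of recent data. Growing ensembles combine such fits
  with low regret, but only relative to the fits themselves, all of which may
  be bad. We determine what refitting can achieve against the best sequence of
  models from the \emph{whole class}, on arbitrary data. For Littlestone
  dimension $d\geq 2$, regimes of average length $T$, $q$ fits per regime and
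  optimization error $\gamma$, the minimax regret per step under absolute loss
  is $q^{-1/(d+1)}+(\gamma/T)^{1/(d+1)}+T^{-1/(d+2)}$, up to logarithmic
  factors. Under squared loss the last term becomes $T^{-1/(d+1)}$. The rate is
  attained by refitting on a fixed calendar, keeping every old fit, and
  weighting exponentially. No adaptive or randomized choice of refitting times
  or windows, and no other way of combining the fits, improves on it.
\end{abstract}

\section{Introduction}

Forecasters of economic, environmental and industrial time series commonly have
a class of models and a routine which fits that class to a stretch of data.
Because the process changes, they run the routine again and again. This leaves
them three decisions: when to refit, on which window, and what to do with the
resulting models. The decisions matter, since fitting is usually the expensive
step.

Shalizi, Jacobs, Klinkner and Clauset \cite{SJKC} proposed to start a new model
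every $\tau$ steps and to combine the models by a version of the fixed shares
algorithm \cite{HW}. They proved that, on any data, this predicts nearly as
well as the best sequence of models \emph{in the ensemble} with few switches.
They closed with three questions: whether variation of losses across the
ensemble can replace the counting of experts, whether the weight given to new
experts should vary, and whether there is an optimal $\tau$.

Behind these lies the question of whether the ensemble contains anything worth
following. Its members are fitted to the past and judged on the future, and
without stationarity nothing obviously connects the two. Indeed, with a class
of only two models, every up-to-date fit, on every window, can be wrong at
every step (\S\ref{sec:example}). Nor can the epoch length be chosen by a
benchmark which itself changes with $\tau$. We therefore compete with the best
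sequence of models from the whole class, chosen in hindsight, whether or not
any fit ever finds them.

One change to the growing ensemble makes this possible: a refitted model joins
the ensemble alongside its predecessor, and does not replace it. Suppose the
class has Littlestone dimension $d$, the comparison sequence switches every $T$
steps on average, we can afford $q$ fits per switch, and each fit comes within
$\gamma$ of the least total loss on its window. Up to logarithms, the regret
per step is then at most
\begin{equation}
  q^{-1/(d+1)}+(\gamma/T)^{1/(d+1)}+T^{-1/(d+2)} .
  \label{eqn:law}
\end{equation}
The three terms are the costs of stale fits, of inexact fits, and of the time
it takes to recognize a good fit. Our main result is that, for $d\geq2$, each
term is unavoidable for \emph{every} forecaster which learns about the class by
fitting it to windows of the data. In the worst case, then, triggering refits
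by a change detector gains at most logarithmic factors over the calendar. With
exact fits, the best epoch length is about $T^{1/(d+2)}$: shorter epochs do not
improve the rate, and polynomially longer ones worsen it.

The upper bound rests on a simple mechanism. If the ensemble falls far behind
the class, it must contain a long succession of fits, each clearly beaten by
all its successors. Such a succession can be split repeatedly into large parts
which disagree at a single context, and the dimension of the class limits the
number of splits.

\S\ref{sec:setting} gives definitions. \S\ref{sec:forecaster} describes the
forecaster, \S\S\ref{sec:chains}--\ref{sec:upper} bound its regret, and
\S\ref{sec:lower} proves the matching lower bound. \S\ref{sec:example} has two
examples, and \S\ref{sec:discussion} discusses earlier work and the limits of
the results.

\section{Setting and Notation}
\label{sec:setting}

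At each time $t=1,\ldots,n$ the forecaster sees a context $x_t\in\mathcal{X}$
(for instance, lagged values of the series), predicts $\hat p_t\in[0,1]$, and
then sees $y_t$. Nothing is assumed about the data. The loss
$\ell(p,y)\in[0,1]$ is convex and 1-Lipschitz in $p$. Our two running cases,
with $y\in[0,1]$, are \textbf{absolute loss} $|p-y|$ and \textbf{squared loss}
$(p-y)^2/2$. For binary $y$, absolute loss is the error probability of a
randomized classifier.

The \textbf{class} $\class$ is any non-empty set of functions
$h:\mathcal{X}\to[0,1]$. For a \textbf{window} $(s,t]=\{s+1,\ldots,t\}$, write
\[
  L_{s,t}(h)=\sum_{u=s+1}^{t}\ell(h(x_u),y_u),\qquad
  \Lhat_{s,t}=\sum_{u=s+1}^{t}\ell(\hat p_u,y_u),\qquad
  L^*_{s,t}=\inf_{h\in\class}L_{s,t}(h).
\]
A \textbf{fit} to $(s,t]$ is any $h\in\class$ with
$L_{s,t}(h)\leq L^*_{s,t}+\gamma$. The forecaster has no control over which
such $h$ the fitting routine returns. For $0\leq m<n$, the \textbf{tracking
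regret} is
\[
  R_m=\Lhat_{0,n}-\inf\sum_{t=1}^n\ell(h_t(x_t),y_t),
\]
the infimum being over all sequences in $\class$ which change at most $m$
times.

A \textbf{refitting forecaster with budget $Q$} is not told $\class$. Between
steps it may request fits to any windows of the past, at most $Q$ in all, and
it may evaluate the returned models at any context. Its requests and
predictions may depend in any way on what it has seen, and may be randomized.
Throughout,
\[
  T=\left\lfloor \frac{n}{m+1}\right\rfloor,\qquad q=\frac{Q}{m+1},\qquad
  \Lambda=\ln(eT).
\]
We will use $n/(2T)\leq m+1\leq n/T$.

\subsection{The dimension of a class}

Fix $\zeta>0$. The \textbf{sequential fat-shattering dimension} $\fat_\zeta$
\cite{RST} can be defined recursively. Every non-empty class has
$\fat_\zeta\geq0$. A class has $\fat_\zeta\geq j+1$ if, for some context $x$
and number $c$, both of its subclasses $\{h:h(x)\geq c+\zeta/2\}$ and
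$\{h:h(x)\leq c-\zeta/2\}$ have $\fat_\zeta\geq j$.

If all models take values in the same two-element set, we call the class
two-valued, and $\sup_\zeta\fat_\zeta$ is its \textbf{Littlestone dimension}.
This is at most $d$ whenever some deterministic rule, which knows the class,
predicts the successive values of any unknown member with at most $d$ mistakes
\cite{Littlestone}.

\section{Growing Ensembles of Frozen Fits}

\subsection{The ensemble and its forecaster}
\label{sec:forecaster}

Choose an epoch length $\tau\leq T$ and let $J=\lfloor\log_2(T/\tau)\rfloor$,
so that $J+1\leq\min(T,3\Lambda/2)$. For $0\leq j\leq J$, a \textbf{block} of
level $j$ is a window $(i2^j\tau,(i+1)2^j\tau]$. Whenever $t$ is a multiple of
$\tau$, we request one fit for each level, on the window which runs from the
start of that level's block containing $t$ up to $t$. Each fit becomes a new
expert, and is never altered or removed.

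Begin with one arbitrary expert of weight 1. Given weights $w_{g,t-1}$ summing
to one, predict $\hat p_t=\sum_g w_{g,t-1}\,g(x_t)$, and then compute
\[
  v_{g,t}=\frac{w_{g,t-1}e^{-\eta\ell(g(x_t),y_t)}}{Z_t},\qquad
  Z_t=\sum_g w_{g,t-1}e^{-\eta\ell(g(x_t),y_t)} .
\]
Within an epoch, set $w_{g,t}=v_{g,t}$. At the end of an epoch, old experts get
$(1-\alpha)v_{g,t}$ and each new one gets $\alpha/(J+1)$, where
$\alpha=1/(2T)$. As in \cite{HS,MM}, only new experts receive a share.

Put $\delta=0$ if $p\mapsto e^{-\eta\ell(p,y)}$ is concave for every $y$, as it
is for squared loss with $\eta=1$. Otherwise put $\delta=\eta/8$. We need just
one standard property of the weights.

\begin{lemma}
  If $g$ is added at time $t$, and $t<t'\leq\min(n,t+T)$, then
  \[
    \Lhat_{t,t'}-L_{t,t'}(g)\leq 2\Lambda/\eta+\delta(t'-t).
  \]
  \label{lem:weights}
\end{lemma}

\paragraph{Proof} (After \cite[Chs.\ 2--3]{CBL}.) At every step $u$ we have
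$\ln Z_u\leq-\eta\ell(\hat p_u,y_u)+\eta\delta$. In the concave case this is
Jensen's inequality; otherwise it follows from Hoeffding's lemma and the
convexity of $\ell$. The expert enters with weight at least $1/(2T^2)$, and
$(1-\alpha)^T\geq1/2$. Hence
\[
  1\geq w_{g,t'}\geq\frac{1}{4T^2}
  \exp\left(\eta\big(\Lhat_{t,t'}-L_{t,t'}(g)-\delta(t'-t)\big)\right).
\]
Take logarithms and use $\ln(4T^2)\leq2\Lambda$. $\Box$

\subsection{Regret and variation across the ensemble}
\label{sec:chains}

Let $t_1<\cdots<t_r$ be ends of epochs in one block $(s,e]$, and let $g_i$ be
that block's fit to $(s,t_i]$. Call $g_1,\ldots,g_r$ an
\textbf{$\varepsilon$-chain} if
\begin{equation}
  L_{t_i,t_j}(g_i)-L_{t_i,t_j}(g_j)\geq\varepsilon(t_j-t_i)
  \qquad\text{for all } i<j .
  \label{eqn:chain}
\end{equation}
That is, each fit loses to every later one, by $\varepsilon$ per step, over the
period between them. Let $N_\varepsilon\geq1$ be the length of the longest
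$\varepsilon$-chain which occurs. It can be read off from the experts' losses,
without knowing anything about the class.

\begin{theorem}
  Let $K=2\Lambda/\eta+\tau+\gamma$. For every class, every data sequence and
  every $\varepsilon>0$,
  \[
    \frac{R_m}{n}\leq\varepsilon+\delta+\frac{16\Lambda N_\varepsilon K}{T}.
  \]
  \label{thm:chain-regret}
\end{theorem}

\paragraph{Proof} First consider a block $(s,e]$ with $e\leq n$. For multiples
$t$ of $\tau$ in $[s,e]$, define
\[
  \Psi(t)=\Lhat_{s,t}-L^*_{s,t}-(\varepsilon+\delta)(t-s).
\]
Then $\Psi(s)=0$. Since $L^*_{s,t}$ is non-decreasing in $t$, $\Psi$ rises by
at most $\tau$ in an epoch. Suppose $r=\lfloor\Psi(e)/K\rfloor\geq1$. For
$j=1,\ldots,r$, let $t_j$ be the first epoch end at which $\Psi\geq jK$. Then
$jK\leq\Psi(t_j)<jK+\tau$, so the $t_j$ strictly increase, and
\[
  \Psi(t_j)-\Psi(t_i)\geq K-\tau=2\Lambda/\eta+\gamma\qquad\text{for } i<j .
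\]
Let $g_j$ be the fit to $(s,t_j]$. It is nearly optimal on that window, and no
better than optimal on $(s,t_i]$, so
$L_{t_i,t_j}(g_j)\leq L^*_{s,t_j}+\gamma-L^*_{s,t_i}$. Therefore
\begin{align*}
  \Lhat_{t_i,t_j}-L_{t_i,t_j}(g_j)
  &\geq\Psi(t_j)-\Psi(t_i)-\gamma+(\varepsilon+\delta)(t_j-t_i)\\
  &\geq2\Lambda/\eta+(\varepsilon+\delta)(t_j-t_i).
\end{align*}
On the other hand, $g_i$ joined the ensemble at $t_i$, so Lemma
\ref{lem:weights} gives
\[
  \Lhat_{t_i,t_j}-L_{t_i,t_j}(g_i)\leq2\Lambda/\eta+\delta(t_j-t_i).
\]
Subtracting yields Eq.\ \ref{eqn:chain}. Thus $r\leq N_\varepsilon$, and in all
cases $\Psi(e)\leq2N_\varepsilon K$. On this block, the regret against every
$h\in\class$ is at most $(\varepsilon+\delta)(e-s)+2N_\varepsilon K$.

Now take a sequence of models with at most $m$ changes. Cut $(0,n]$ into at
most $n/T+m+1\leq2n/T$ pieces of length at most $T$ on which the sequence is
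constant. After discarding at most $2\tau$ steps, each piece is a union of
whole epochs. Its maximal blocks partition it, and there are at most two of
each level, hence at most $3\Lambda$ in all. Beyond $\varepsilon+\delta$ per
step, each piece therefore contributes at most
$2\tau+6\Lambda N_\varepsilon K\leq8\Lambda N_\varepsilon K$. $\Box$

\subsection{Regret bounds against the whole class}
\label{sec:upper}

\begin{theorem}
  For $0<\varepsilon\leq1$, on any data,
  $N_\varepsilon\leq(24\Lambda/\varepsilon)^{\fat_{\varepsilon/2}(\class)}$.
  \label{thm:chain-length}
\end{theorem}

\paragraph{Proof} Take a chain of length $r\geq2$. We find a context at which
two large parts of it disagree. Let $A=\{1,\ldots,\lfloor r/2\rfloor\}$, let
$B$ hold the other indices, and let $z=t_{\lfloor r/2\rfloor}$. Give each time
$t\in(t_1,t_r]$ the mass
\[
  \mu(t)=\frac{1}{t-z}\quad(t>z),\qquad\qquad
  \mu(t)=\frac{1}{z+1-t}\quad(t\leq z).
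\]
Since $t_r-t_1\leq T$, the total mass is at most $2\Lambda$.

Say that $(i,j)\in A\times B$ is separated at $t$ if
$|g_i(x_t)-g_j(x_t)|\geq\varepsilon/2$. By Eq.\ \ref{eqn:chain} and the
Lipschitz condition, $|g_i(x_t)-g_j(x_t)|$ averages at least $\varepsilon$ over
$(t_i,t_j]$. So the pair is separated at $\varepsilon(t_j-t_i)/2$ or more of
those times. Each of them has mass at least $1/(t_j-t_i)$, because
$t_i\leq z<t_j$. Every pair is thus separated on a set of mass at least
$\varepsilon/2$. Averaging, some single $t$ separates at least
$\varepsilon|A||B|/(4\Lambda)$ pairs.

Sort the $r$ values $g_i(x_t)$. Let $u\geq1$ be the greatest integer such that
the $u$th largest exceeds the $u$th smallest by at least $\varepsilon/2$. The
middle $r-2u$ values differ from each other by less than $\varepsilon/2$, so
every separated pair involves one of the top $u$ or bottom $u$ indices. There
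are at most $2u|B|$ such pairs. Consequently
\[
  u\geq\frac{\varepsilon|A|}{8\Lambda}\geq\frac{\varepsilon r}{24\Lambda}.
\]

We now show $r\leq(24\Lambda/\varepsilon)^f$ by induction on
$f=\fat_{\varepsilon/2}(\{g_1,\ldots,g_r\})$. This is trivial for $r=1$. For
$r\geq2$, the split just found shows that $f\geq1$. The top $u$ and the bottom
$u$ fits are themselves chains. By the definition of the dimension, one of the
two has dimension at most $f-1$. So $u\leq(24\Lambda/\varepsilon)^{f-1}$, and
the claim follows. $\Box$

To state the resulting rate, let $\theta_0=T^{-1/(d+1)}$ for squared loss and
$\theta_0=T^{-1/(d+2)}$ for other losses, and put
\[
  \theta=q^{-1/(d+1)}+(\gamma/T)^{1/(d+1)}+\theta_0 .
\]

\begin{corollary}
  Suppose $\fat_\zeta(\class)\leq d$ for all $\zeta$, as holds for two-valued
  classes of Littlestone dimension at most $d$. Run the forecaster with
  $\tau=\lceil3n\Lambda/(2Q)\rceil$, and with $\eta=1$ for squared loss and
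  $\eta=\theta_0$ otherwise. (If $\tau>T$, request no fits and predict
  arbitrarily.) It requests at most $Q$ fits, and on every data sequence
  \[
    R_m\leq75\,\Lambda^2\,n\theta .
  \]
  \label{cor:upper}
\end{corollary}

\paragraph{Proof} The number of fits is at most $(n/\tau)(J+1)\leq Q$. Also
$\tau<1+3\Lambda T/q$. If $\tau>T$, then $q<3\Lambda$ and the bound exceeds
$n$. Otherwise,
\[
  \frac KT\leq3\Lambda\left(\frac1q+\frac\gamma T+\frac{1}{\eta T}\right)
  \leq3\Lambda\theta^{d+1},
\]
because $1/(\eta T)=\theta_0^{d+1}$. Take $\varepsilon=24\Lambda\theta$; if
this exceeds 1 the bound is again trivial. Theorem \ref{thm:chain-length} gives
$N_\varepsilon\leq\theta^{-d}$, and Theorem \ref{thm:chain-regret} gives
$R_m/n\leq24\Lambda\theta+\theta/8+48\Lambda^2\theta$. $\Box$

{\em Remark 1:} Neither $m$ nor $d\geq1$ need be known. Build the ensemble with
$n$ in place of $T$, run one set of weights for each $\eta=1,1/2,1/4,\ldots$
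down to $1/n$, and combine these by exponential weighting, at a cost of
$O(\sqrt{n\ln\ln n})$. The proofs go through for all $m$ and $d$ at once, with
$\ln(en)$ in place of $\Lambda$ and a larger constant.

The same two theorems show that the ensemble tracks every class which can be
learned online at all.

\begin{corollary}
  The following are equivalent.
  (i) $\fat_\zeta(\class)<\infty$ for all $\zeta>0$.
  (ii) For every loss as in \S\ref{sec:setting}, every $\gamma\leq1$ and every
  $m=o(n)$, the forecaster with $\tau=\lfloor\sqrt T\rfloor$ and
  $\eta=1/\sqrt T$ has $R_m\leq o(n)$, uniformly over the data.
  (iii) Some forecaster, which may know $\class$, has expected $R_0\leq o(n)$
  under absolute loss, uniformly over the data.
\end{corollary}

\paragraph{Proof} Under (i), for fixed $\varepsilon$, $N_\varepsilon$ is
bounded by a polynomial in $\Lambda$, while $K=O(\Lambda\sqrt T)$ and
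$T\to\infty$. So $\limsup R_m/n\leq\varepsilon$, giving (ii). Plainly (ii)
implies (iii). That (iii) implies (i) is known \cite{RST}, and the argument is
short. If $\fat_\zeta=\infty$, follow the recursive definition for $n$ steps,
tossing a fair coin $y_t\in\{0,1\}$ and passing to the upper subclass when
$y_t=1$ and to the lower one otherwise. Any model left at the end has
$|h(x_t)-y_t|\leq|c_t-y_t|-\zeta/2$ for all $t$. Both $c_t$ and $\hat p_t$ have
expected loss $1/2$, so the expected regret is at least $\zeta n/2$. $\Box$

\subsection{Optimality among refitting forecasters}
\label{sec:lower}

\begin{theorem}
  For each $d\geq2$ there are $c_d>0$ and $T_d$ such that the following holds
  for both absolute and squared loss. Let $T\geq T_d$, $q\geq1$ and
  $0\leq\gamma\leq T$. For every refitting forecaster with budget $Q$, there
  are a two-valued class of Littlestone dimension at most $d$, a fitting
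  routine and a data sequence on which
  \[
    \mathbb{E}R_m\geq c_d\,\Lambda^{-2}\,n\theta .
  \]
  This remains true if all the requests made between two consecutive steps
  count as one.
  \label{thm:lower}
\end{theorem}

{\em Comment:} The observations will be fair coin tosses, and one model will
foresee a small fraction of them. The difficulty is to keep that model from
being the fit to \emph{any} window while it is still useful, without raising
the dimension. On short windows it will be beaten by short-lived decoys. On
long windows it will be beaten by a model with an equally good record, whose
foresight has run out, and which has recently been lucky.

\paragraph{Proof} We construct a random instance, in three variants: (a) for
the budget term of $\theta$, (b) for $\theta_0$, and (c) for the optimization
error. It suffices to bound the regret averaged over instances. We may
therefore fix the forecaster's own randomness.

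\paragraph{Models and gains}
Let $x_t=t$, and let the $y_t\in\{0,1\}$ be independent fair coins. Call $t$ a
head if $y_t=1$. Each model predicts 1 on a set of steps, its \textbf{support},
and $p_0$ elsewhere. Its \textbf{gain} on a window is the number of heads in
its support there, minus $\beta$ times the number of tails. Take
\[
  (p_0,\beta,\kappa)=(0,1,1)\ \text{ for absolute loss},\qquad
  (p_0,\beta,\kappa)=(\tfrac12,3,\tfrac18)\ \text{ for squared loss}.
\]
A model's loss is then the loss of the constant $p_0$, minus $\kappa$ times its
gain. In both cases $p_0$ minimizes expected loss against a fair coin.

The class contains the model with empty support, all models with one-point
supports, and the \textbf{leaves} and \textbf{decoys} defined next. Mark off
$m+1$ disjoint \textbf{regimes} of $T$ consecutive steps. Each has its own
leaves and decoys, supported inside it. The construction uses integers $M,k$
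and a power of two $\nu\geq1$, chosen at the end, which satisfy
\begin{equation}
  16\Lambda\leq k\leq M/8,\qquad 256\,d\,\nu M^{d+1}\leq T .
  \label{eqn:constraints}
\end{equation}
Put $D=dM$, $b=64\nu$ and $P=\lfloor(M^d-1)/k\rfloor$. Then
$P\geq M^d/(2k)\geq512$.

There is one leaf model for each leaf of a complete $M$-ary tree of depth $d$.
From left to right, divide the leaves into groups $1,\ldots,P$ of size $k$, and
a non-empty group $P+1$ holding the rest. The regime begins with $P$
\textbf{phases} of $2bD$ \textbf{frames} each. A frame consists of
$\log_2b+2\leq2\Lambda$ steps, one on each of the following \textbf{tracks}: a
decoy track of level $G$ for each $G=2,4,\ldots,b$; a leaf track, of level
$G=b$; and, last, a signal track. By Eq.\ \ref{eqn:constraints}, the phases fit
into the regime.

\paragraph{The signal track}
In phase $i$, the leaves of the groups after $i$ form a terminal segment of the
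leaves. This segment is the disjoint union of the sets of leaves below at most
$D$ non-root nodes. List those nodes, and pad the list with blanks to length
$16D$. The phase's \textbf{queue} is $16D$ blanks followed by $\nu$ copies of
this list. Each head on the signal track during the phase removes the next item
of the queue, if any remains. If the item is a node, the step joins the support
of every leaf below it.

Thus a leaf receives at most $\nu$ signal steps in a phase, all of them heads.
It receives exactly $\nu$ if it belongs to a later group and the queue is
emptied. Any two signal steps of one leaf are at least $16D$ frames apart.

\paragraph{The other tracks}
Cut each track of level $G$ into \textbf{runs} of $2GD$ consecutive steps of
that track. Each run has $k$ \textbf{owners}. On a decoy track these are $k$
new models, the decoys. On the leaf track, a run spans a phase $i$, and its
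owners are the leaves of group $i$. A run contains disjoint \textbf{slots},
each made of consecutive steps of the track, and some slots are marked. The
first $k$ marked slots go to the owners in order, one each.
\begin{itemize}
\item[(a)] The run has $D$ slots of $2G$ steps, marked independently with
  probability $\rho=2k/D$. An owner's support receives the heads of its slot.
\item[(b)] The run has $k$ slots, all marked, of $4G^2$ steps for absolute loss
  and $G$ steps for squared loss. An owner's support receives its whole slot.
  We take $k=\lceil43\Lambda\rceil$ for absolute loss and
  $k=\lceil2^{66}\Lambda\rceil$, $\nu=1$ for squared loss.
\item[(c)] There are no slots. Here we will have $2\nu\leq\gamma$.
\end{itemize}

Call a regime \textbf{good} if every queue is emptied and, in (a) and (b),
every run of level $G$ has an owner which gains at least $G$ from its slot.

A queue has at most $32\nu D$ items and a phase has $128\nu D$ signal steps. By
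Hoeffding's inequality, a queue fails with probability at most
$e^{-16\nu D}$. In (a), a run has fewer than $k$ marked slots with probability
at most $e^{-k/4}$, and each marked slot yields gain at least $G$ with
probability at least $1/2$. In (b) with absolute loss, a sum of $4G^2$ fair
signs reaches $G$ with probability at least $3/32$, by the Paley--Zygmund
inequality for its square and symmetry. With squared loss, a slot is all heads
with probability at least $2^{-64}$. In every case a queue or run fails with
probability at most $2e^{-4\Lambda}$. There are at most $T$ of them, so a
regime is good with probability at least $1-1/T$.

\paragraph{The dimension is at most $d$}
Let $C_t$ be the set of leaves and decoys whose support contains $t$. It is
empty, a single model, or the set of leaves below one non-root node. So any two
of these sets are nested or disjoint, and a strictly decreasing sequence of
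non-empty ones has at most $d$ members.

To learn an unknown model, guess ``outside the support'' until some $t_0$ turns
out to be inside. Thereafter let $C$ be the smallest $C_t$ among the steps
found to be inside, and guess ``inside'' exactly when $t=t_0$ or
$\emptyset\neq C\subseteq C_t$. If the model is a leaf or decoy, a guess of
``inside'' is never wrong, and each further mistake strictly shrinks $C$. That
makes at most $d$ mistakes. If its support is $\{t_0\}$, one wrong guess of
``inside'' identifies it, for a total of $2\leq d$ mistakes.

\paragraph{The fitting routine}
In (a) and (b) the routine returns a model of greatest gain. Ties are broken by
a fixed order which puts the empty model first, then one-point models, then
decoys, then leaves. In (c), for a window ending in phase $i$, it does the same
with that regime's groups after $i$ excluded, unless the result is not within
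$\gamma$ of optimal. In that case, and for all other windows, nothing is
excluded. In every variant, a leaf or decoy with zero gain is never returned.

{\em Claim.} Let a window $W$ end in phase $i$ of a good regime. Then no leaf
of a group after $i$ is its fit. In (a) and (b), neither is any leaf of group
$i$ which has no slot beginning by the end of $W$.

In (c), a leaf of group $i$ gains as much as a later leaf in every complete
phase of $W$ before $i$. It can fall behind only in the first phase which $W$
meets and in phase $i$, by at most $2\nu\leq\gamma$ in all. So the exclusion is
always in force.

In (a) and (b), let $u$ be a leaf as in the claim. Its gain $\Gamma$ on $W$ is
the number of its signal steps there. There are three cases.
\begin{itemize}
\item If $\Gamma\leq1$, the empty model or a one-point model is preferred to
  $u$.
\item If $2\leq\Gamma\leq b$, let $G$ be the power of two with
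  $\Gamma\leq G<2\Gamma$. By the spacing of signal steps, $W$ contains
  $16D(\Gamma-1)>4GD$ consecutive whole frames. So it contains a whole run of
  the decoy track of level $G$. One of that run's decoys gains at least
  $G\geq\Gamma$, and is preferred to $u$.
\item If $\Gamma>b$, then $W$ meets more than 64 phases of the regime, and so
  contains phase $i-1$. Some leaf $u'$ of group $i-1$ gains at least $b$ from
  its slot. It gains as much as $u$ in every complete phase of $W$ before
  $i-1$. In the at most three other phases, $u$ gains at most $3\nu<b$ in all.
  So $u'$ beats $u$.
\end{itemize}
This proves the claim.

\paragraph{What the forecaster can learn}
Let $\mathcal{A}_t$ be the set of models whose supports can depend on $y_t$.
For a signal step of phase $i$, these are the leaves of the groups after $i$.
For a step of an owned slot in (a), it is the owner alone. Otherwise
$\mathcal{A}_t$ is empty. Say that $t$ is \textbf{leaked} if a member of
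$\mathcal{A}_t$ is returned to the forecaster before step $t$.

Flipping $y_t$ changes no support before time $t$, so it does not change which
model is the fit to any earlier window. It changes no support outside
$\mathcal{A}_t$ at all. By induction over the requests, if $t$ is not leaked,
then the forecaster sees exactly the same things before step $t$ after the
flip, and $t$ is still not leaked. So, given that $t$ is not leaked, $y_t$ is a
fair coin independent of $\hat p_t$. The forecaster's expected total loss is
therefore at least that of the constant $p_0$, minus the expected number of
leaked steps.

Regimes which are not good contribute at most $m+1$ leaked steps in
expectation. In good regimes the claim rules out leaks on the signal track.
There remain the slots of variant (a). Say that a request is made during a slot
$I$ if it falls between the first and last steps of $I$. Let $E_I$ be the event
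that some request is made during $I$, and that none of the run's owners which
are still without a slot when $I$ begins was returned before $I$ began.

In a good regime the second condition always holds: for leaves by the claim,
and for decoys because their gain is zero. So steps of $I$ leak only if $E_I$
occurs and $I$ is marked. Changing the mark of $I$ affects only the supports of
those owners, and only from the start of $I$ onwards. When none of them has
been returned, the forecaster thus behaves identically up to and including its
decision to make a first request during $I$. Hence $E_I$ is independent of the
mark of $I$.

Each moment at which requests are made falls during at most one slot of each
track, and the slot lengths of the tracks sum to less than $6b$. The expected
number of these leaks is therefore at most
\[
  \sum_I\rho\,|I|\Pr(E_I)\leq6b\rho Q=384\nu\rho Q .
\]

\paragraph{The regret}
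Compare with the sequence which uses the rightmost leaf of each regime. That
leaf's gain is never negative, and is $\nu P$ when the regime is good. Since
$\kappa\geq1/8$,
\[
  \mathbb{E}R_m\geq(m+1)\left(\frac{\nu P}{16}-1-384\nu\rho q\right),
\]
where the last term is present only in (a). In (a) we will ensure that
$384\rho q\leq P/32$. As $P\geq512$, in all three variants we then have
\begin{equation}
  \frac{\mathbb{E}R_m}{n}\geq\frac{\nu P}{128\,T}\geq\frac{\nu M^d}{256\,kT}.
  \label{eqn:lower}
\end{equation}

It remains to choose the parameters. Below, $\gtrsim$ hides positive factors
depending only on $d$, and $T$ is large enough for Eq.\ \ref{eqn:constraints}
to hold in (b).

In (b) with absolute loss, take $M=\lfloor(T/d^2)^{1/(d+2)}\rfloor$, and let
$\nu$ be the largest power of two not exceeding $D/(128k)$. Then
$4G^2k\leq2GD$ for $G\leq b$, so the slots fit in their runs. Eq.\
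\ref{eqn:lower} is $\gtrsim T^{-1/(d+2)}/\Lambda^2$. With squared loss, take
$M=\lfloor(T/(256d))^{1/(d+1)}\rfloor$, and Eq.\ \ref{eqn:lower} is
$\gtrsim T^{-1/(d+1)}/\Lambda$.

In (a), take $k=\lceil16\Lambda\rceil$ and
$M=\lceil200\Lambda q^{1/(d+1)}\rceil$. Then $M^{d+1}\geq384\cdot64\,k^2q$,
which gives $384\rho q\leq384kq/M\leq P/32$. Let $\nu$ be the largest power of
two allowed by Eq.\ \ref{eqn:constraints}. Eq.\ \ref{eqn:lower} is then
$\gtrsim1/(kM)\gtrsim q^{-1/(d+1)}/\Lambda^2$. If even $\nu=1$ is not allowed,
then $T^{-1/(d+1)}/\Lambda\gtrsim q^{-1/(d+1)}/\Lambda^2$, and variant (b)
already gives this bound, for either loss.

In (c), for $\gamma>0$, make the same choices as in (a) with $T/\gamma$ in
place of $q$. Eq.\ \ref{eqn:constraints} then forces $2\nu\leq\gamma$, and we
obtain $\gtrsim(\gamma/T)^{1/(d+1)}/\Lambda^2$ in the same way.

The largest of the three terms of $\theta$ is at least $\theta/3$, which
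completes the proof. $\Box$

{\em Remark 2:} Consider exact fits and absolute loss. By Theorems
\ref{thm:chain-regret} and \ref{thm:chain-length}, every epoch length
$\tau\leq T^{1/(d+2)}$ attains the rate $T^{-1/(d+2)}$. By the last sentence of
Theorem \ref{thm:lower}, any forecaster which refits only every $\tau\leq T$
steps, on however many windows, has worst-case regret per step at least
$T^{-1/(d+2)}+(\tau/T)^{1/(d+1)}$. Both statements hold up to logarithmic
factors. In this sense $T^{1/(d+2)}$ is the optimal epoch length.

\section{Examples: Constants and Autoregressions}
\label{sec:example}

\paragraph{Why old fits must be kept}
Let $\class$ consist of the constants 0 and 1, use absolute loss, and let
$y_t=\frac12+(-1)^ta_t$ with $\frac14\leq a_1<a_2<\cdots\leq\frac12$. On any
window ending at $t$, the difference between the two models' losses is an
alternating sum, which takes the sign of its last term. So every exact,
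up-to-date fit picks the constant nearer to $y_t$, and loses at least $3/4$ at
time $t+1$. The better constant loses at most $n/2$ overall. Any weighted
average of continually refitted experts thus has $R_0\geq n/4-1$, although it
has no regret relative to those experts. With frozen fits, chains have length
at most 2, since their members are distinct. Theorem \ref{thm:chain-regret},
with $\tau=1$ and $\eta=\Lambda/\sqrt n$, gives $R_0=O(\sqrt n\ln n)$.

\paragraph{Autoregressions}
The members of an $\varepsilon$-chain are pairwise at least $\varepsilon$ apart
in supremum norm, so packing numbers also bound $N_\varepsilon$. Take a series
in $[0,1]$, and AR($p$) models with an intercept, coefficients of
$\ell_1$-norm at most $B$, and forecasts clipped to $[0,1]$. A volume argument
gives $N_\varepsilon\leq(1+2B/\varepsilon)^{p+1}$. The proof of Corollary
\ref{cor:upper}, with $d=p+1$ and $\varepsilon=(1+2B)\theta$, then yields
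$R_m\leq(2B+50\Lambda^2)n\theta$. Gradual drift is covered as well: a sequence
of models which moves a total distance $V$ in supremum norm stays within
$\zeta$ of one with at most $V/\zeta$ switches.

The same argument applies to nonlinear models which are Lipschitz in a bounded
parameter. Algorithms which exploit convexity \cite{HS}, or which may perturb
the fitting criterion \cite{SN}, have faster rates on such classes. The bound
here needs only the unmodified fitting routine.

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

The growing ensemble of fitted models is due to Shalizi et al.\ \cite{SJKC}.
Mourtada and Maillard \cite{MM} give sharper and more general bounds relative
to the members of a growing ensemble. Methods which restart a base algorithm
\cite{HS,GLL,DGS} do compete with a whole class, and we borrow their dyadic
blocks. They assume, however, that the base algorithm already has low regret,
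which plain fitting does not.

Gofer et al.\ \cite{Gofer} and Hazan and Koren \cite{HK} bound regret through
the number of distinct models which are ever best on the data so far. The
algorithm of \cite{HK} sees only these ``leaders'', and has regret
$\widetilde O(\sqrt{Ln})$ when there are $L$ of them. In an infinite class,
every leader may be new. Theorem \ref{thm:chain-regret} replaces their number
by the length of a chain. Its comparison of nested windows is the familiar
``be the leader'' inequality \cite{KV}.

The closest work is that of Assos et al.\ \cite{Assos}, who showed that an
empirical risk minimization oracle suffices to learn binary classes of finite
Littlestone dimension online; see also \cite{KS}. For data labeled perfectly by
some model, they too run multiplicative weights over a growing pool of fits,
and bound its size by extracting a combinatorial structure from it. For
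arbitrary data they use the reduction of \cite{BPS}, which calls the oracle on
many invented label sequences. This gives regret
$\widetilde O(\sqrt{2^{O(d)}n})$ or, when predicting with mixtures of models,
$\widetilde O(n^{(2k+3)/(2k+4)})$ at threshold dimension $k$. The number of
calls is a power of $n$ whose exponent grows with the dimension. The repeated
unbalanced splitting in Theorem \ref{thm:chain-length} is also the method of
Malliaris and Shelah \cite{MS} for stable graphs.

Attias, Hanneke and Ramaswami \cite{AHR} reduce the number of calls to
$O(n^{1+cv})$, at VC dimension $v$, for regret about $n^{1-c/2}$. They need
only an oracle which says whether a labeling is realizable. They also prove a
lower bound of order $n/Q$ for $Q=o(\sqrt n)$ arbitrary calls, and leave open
the wide gap between the two bounds; their upper bounds begin at $Q>n$. With an
oracle which returns a model, Corollary \ref{cor:upper} gives polynomially
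sublinear regret from $n^a$ calls for any $a>0$, uses only the observed labels,
and handles switching. Our lower bound does not apply to their setting, which
allows queries other than windows. Finally, Qiao and Valiant \cite{QV} show
that, for finite classes, a fit to a window of random length and position does
well on the next window, at a rate logarithmic in $n$.

\subsection{Conclusion}

We have determined, up to logarithmic factors, the worst-case regret of
forecasting by refitting, as a function of the number of switches, the number
of fits and their accuracy. This gives answers to the three questions of
\cite{SJKC}. The count of experts can be replaced by an observable measure of
variation across the ensemble, the chain length, and the resulting bound holds
against the whole class. Varying the weights of new experts improves the worst
case by at most logarithmic factors, as does any other change in how the fits
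are combined. The optimal epoch length, under absolute loss, is about
$T^{1/(d+2)}$.

Some questions remain. The two bounds differ by a factor of $\Lambda^4$ and by
constants which we have not tried to optimize, and the lower bound does not
cover $d=1$. It concerns the hardest class of each dimension, with an
unfavorable tie-breaking rule, so particular classes can be much easier. It
also concerns contiguous windows with equal weights. We do not know the minimax
rate when the fitting routine may discount old data smoothly.

\end{document}
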